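# Identifiability of Polynomial Differential-Algebraic Systems Can Require a Tower of Derivatives

Claude

*Autonomous unpublished manuscript*

Rank tests for the identifiability of differential-algebraic equations (DAEs) differentiate the model an unspecified number of times. For polynomial ordinary differential equations, a singly exponential number always suffices. This work shows that DAEs admit no comparable bound at singular initial states. We construct fully measured quadratic DAEs with $5k+5$ states and small integer coefficients whose parameter is identifiable, but for which the rank test first succeeds at an order equal to a tower of $k$ twos. Conversely, for polynomial DAEs with rational data, a tower of height quadratic in the number of states and parameters, topped by the input size, gives a valid stopping rule. The same order gives a necessary and sufficient identifiability test for formal power series solutions. Deciding identifiability in that sense is TOWER-complete. So is deciding whether a real formal solution exists, a problem shown to be decidable by Denef and Lipshitz in 1984.

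## 1 Introduction

A parameter of a dynamical model can be estimated only if changing it changes the measurements. For DAEs, Montanari, Lamoline, Bereza and Gonçalves [1] proposed to check this property on the original equations, extending an observability test of Terrell [2]. The model is differentiated $\mu$ times, the output is differentiated $\nu$ times, and the ranks of two Jacobian matrices are compared. The test is stated at an arbitrary consistent state and requires a rank identity for some $\mu$ and $\nu$. No bound on these orders is given. The suggested practice is to raise them until the rank stagnates [1, Remark 2].

Bounds are known in neighboring settings. For rational ordinary differential equations (ODEs), linearly many derivatives suffice at generic states [3]. For polynomial ODEs, multiplicity estimates give a singly exponential bound at every state [4, 5]. For DAEs, there are bounds on the differentiation index of quasi-regular systems [6] and on the differentiations needed to eliminate unknowns [7], but these do not address a prescribed singular initial state. At such states, the closest work is that of Denef and Lipshitz [8, Theorems 2.10 and 3.1]. They proved that a polynomial differential system has a formal power series solution if it is solvable modulo every power of $t$, and that existence is decidable. Stopping criteria for scalar equations under a nondegeneracy hypothesis appear in [9]. We know of no earlier non-elementary lower bound, or general tower upper bound, for these problems.

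Two questions follow. How many derivatives does the rank test need? Could a different identifiability test be substantially cheaper?

This paper answers both for polynomial models. After recalling the test (Section 2), we prove that its order can be a tower of exponentials of height linear in the dimension (Section 3.1). The examples start at a singular state and have a unique smooth solution on $[0,1]$. We then prove a quantitative form of the Denef–Lipshitz theorem, which gives a stopping rule of quadratic tower height (Section 3.2). Finally, we show that identifiability for formal solutions is TOWER-complete, so no test can decide it in elementary time (Section 3.3). Section 4 illustrates the bounds.

The lower bounds start from the classical equation $t\dot u=\lambda u$, which has a nonzero power series solution exactly when $\lambda$ is a nonnegative integer. Singer and Denef–Lipshitz used it to prove undecidability results [8, 10]. Our step is to use its inhomogeneous version to turn a Taylor coefficient into the exponent of the next equation, and to iterate.

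**Notation.** Let $\exp_0(s)=s$, $\exp_{k+1}(s)=2^{\exp_k(s)}$, and $\operatorname{tow}(k)=\exp_k(1)$. A quantity is *elementary* in $s$ if it is at most $\exp_c(s)$ for an absolute constant $c$. The *size* of a list of rational polynomials is its bit length in dense encoding.

Let $\mathcal O=\mathbb R[[t]]$. For $f\in\mathcal O$, $\operatorname{ord}f$ is its order of vanishing and $[t^j]f$ is its $j$th coefficient. *Smooth* means $C^\infty$. A *formal solution* has its entries in $\mathcal O$. The Taylor series of a smooth solution is a formal solution.

## 2 Identifiability of Descriptor Systems

Consider the descriptor system

$$0=F(x,\dot x;\theta),\qquad y=h(x;\theta),\qquad x(0)=x_0, \tag{1}$$

where $x\in\mathbb R^n$, $\theta\in\mathbb R^p$, and $F,h$ are polynomial with rational coefficients. It is *semi-explicit* if it has $n$ equations of the form $\dot x_1=f_1(x_1,x_2;\theta)$, $0=f_2(x_1,x_2;\theta)$. In statements about size or computation, $x_0$ and the nominal parameter $\theta_0$ are rational and belong to the input.

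**Definition 1.** Let $\Theta$ be the set of $\theta$ such that some solution of (1) with parameter $\theta$ has the same output as some solution with parameter $\theta_0$. The system is *locally identifiable* at $(x_0,\theta_0)$ if $\theta_0$ is not an accumulation point of $\Theta$.

For smooth solutions on an interval where they exist and are unique, this is [1, Definition 4]. When solutions are taken to be formal, we say *formally identifiable*.

### 2.1 Identifiability test

Let $\bar F_\mu$ and $\bar H_\nu$ collect the time derivatives of $F$ and $h$ of orders at most $\mu$ and $\nu$. They depend on $\theta$ and on the jet $z=(x,\dot x,\dots,x^{(\sigma)})$, where $\sigma=\max\{\mu+1,\nu\}$. Write $\mathcal I=[\mathcal I_\theta\ \ \mathcal I_z]$ for their joint Jacobian with respect to $(\theta,z)$. The condition of [1, Theorem 2] is

$$\operatorname{rank}\mathcal I=p+\operatorname{rank}\mathcal I_z. \tag{2}$$

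It says that every vector in $\ker\mathcal I$ has zero $\theta$-component. Identify jets with Taylor polynomials. Then (2) holds at the jet of $x(t)$ if and only if the congruences

$$F_\theta\,\delta\theta+F_x\,\delta x+F_{\dot x}\,\delta\dot x\equiv0 \pmod{t^{\mu+1}},\qquad h_\theta\,\delta\theta+h_x\,\delta x\equiv0\pmod{t^{\nu+1}} \tag{3}$$

imply $\delta\theta=0$. Here $\delta\theta\in\mathbb R^p$, $\delta x\in\mathcal O^n$, and the partial derivatives are evaluated along $x(t)$ at $\theta_0$.

The jet must itself be computed from the differentiated equations. A certificate that uses only those equations has to cover every jet they allow.

**Definition 2.** A jet $z$ is *admissible at order* $\mu$ if it begins with $x_0$ and $\bar F_\mu(\theta_0,z)=0$. The test is *conclusive at order* $\mu$ if (2) holds, with $\nu=\mu$, at every such jet.

By (3), a test that is conclusive at one order is conclusive at all higher orders.

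### 2.2 Relation to nonsingular systems

Suppose $F=f(x;\theta)-\dot x$, with $f$ and $h$ of degree at most $d\ge1$. We use the following estimate [5, Theorem 2], which sharpens [4]. Along the trajectory through a nonsingular point of a vector field of degree at most $d$ in dimension $m$, a polynomial of degree at most $d$ vanishes either identically or to order at most $2^{m+1}(md)^m$.

Apply it to the linearized output along $(t,x,\delta x)$, for fixed $\delta\theta$. It follows that if (2) holds at any order, then it holds at

$$\mu=\nu=2^{2n+2}\big((2n+1)d\big)^{2n+1}. \tag{4}$$

## 3 Order and Complexity of the Test

### 3.1 Lower bound

Fix $k\ge1$ and abbreviate $\kappa_1=2\tau$. Consider the system

$$\dot\tau=1,\qquad \dot r=r+\tau,\qquad \dot g=2g+4\tau,\qquad 0=\omega-\tau^2, \tag{5a}$$

$$\dot K_i=2\kappa_i,\qquad 0=\tau\kappa_i-K_i\qquad(2\le i\le k), \tag{5b}$$

$$\dot u_i=v_i,\qquad 0=(1-\tau)w_i-u_i\qquad(1\le i\le k), \tag{5c}$$

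$$0=\omega v_i-\kappa_iu_i-\tau g+\kappa_{i+1}r\qquad(1\le i<k), \tag{5d}$$

$$\dot a=b,\qquad 0=\omega b-\kappa_ka,\qquad 0=\omega v_k-\kappa_ku_k-\tau a+\tau r, \tag{5e}$$

$$0=c-\theta a. \tag{5f}$$

It is semi-explicit and quadratic, with $5k+5$ states and integer coefficients of absolute value at most $4$. Every state is measured, so $y=x$.

**Theorem 1. (Tower lower bound)** *Let $N=\operatorname{tow}(k)$ and $x_0=0$. System (5) has the following properties for every parameter value.*

1. *For each $T\ge1$, it has exactly one smooth solution on $[0,T]$. This solution extends to an entire function.*
2. *In this solution $c(t)=\theta t^N/N!$, and no other coordinate depends on $\theta$. Thus $\theta$ is identifiable, but $y(0),\dots,y^{(N-1)}(0)$ are independent of $\theta$.*
3. *Along every formal solution, condition (2) holds at $t=0$ if and only if $\min\{\mu,\nu\}\ge N$. The test is conclusive at order $N+1$.*

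*Proof.* See the Appendix. ∎

**Remark 1.** For $\mu=\nu$, the difference $\operatorname{rank}\mathcal I-\operatorname{rank}\mathcal I_z$ equals $0$ at all orders below $N$ and then becomes $1$. A rule that stops after this difference has stagnated for an elementary number of steps therefore fails on (5) for large $k$. By statement 2, the obstruction applies to any method that recovers $\theta$ from output derivatives at $t=0$.

**Remark 2.** System (5) has index 1 wherever $\tau\notin\{0,1\}$, and the origin is singular. On intervals shorter than $[0,1]$, each $u_i$ has a free constant, although $a$ and $c$ are still determined. The local uniqueness used in [1] thus fails at the origin. The next result shows that imposing it does not give an elementary bound on the order at which the test is conclusive.

**Proposition 1. (Lower bound under local uniqueness)** *For each $k\ge1$, there is a fully measured semi-explicit quadratic system with $4k+4$ states, one parameter, and integer coefficients of absolute value at most $4$, with the following properties at $x_0=0$. For every $\theta$ and $T>0$, it has exactly one smooth solution on $[0,T]$. The test is conclusive at some order, but at no order $\mu\le\operatorname{tow}(k)$. At those orders, the equations $\bar F_\mu=0$ do not determine $\dot x(0)$.*

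*Proof.* See the Appendix. ∎

The obstruction in Proposition 1 is of a different kind. The true jet passes (2) at order 1, but a tower of differentiations is needed to exclude spurious jets.

### 3.2 Upper bound

Let $\Sigma$ consist of finitely many polynomial equations $P(\xi,\dot\xi)=0$ in $m$ unknown functions, together with polynomial equations on $\xi(0)$. All coefficients are rational. No regularity or uniqueness is assumed.

Call $\xi\in\mathcal O^m$ a *$\beta$-approximate solution* if it satisfies the initial conditions exactly and the other equations modulo $t^\beta$. Let $X_\beta\subseteq\mathbb R^m$ be the set of initial values of such series. Let $X_\infty\subseteq X_\beta$ be the set of initial values of formal solutions.

**Theorem 2. (Effective approximation)** *There is an absolute constant $C$ with the following property. If $\Sigma$ has size $s$ and $\beta\ge\exp_{Cm^2}(s)$, then $X_\infty$ is dense in $X_\beta$ in the Euclidean topology. In particular, $\Sigma$ has a formal solution whenever it has a $\beta$-approximate solution.*

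*Proof.* See the Appendix. ∎

**Corollary 1. (Stopping rule)** *Let system (1), together with $x_0$ and $\theta_0$, have size $s$. Put $\mu_*=\exp_{C'(n+p)^2}(s)$, for a suitable absolute constant $C'$.*

1. *A formal solution with parameter $\theta_0$ exists if and only if some jet is admissible at order $\mu_*$.*
2. *Either the test is conclusive at order $\mu_*$, or there is a formal solution along which (2) fails for all $\mu$ and $\nu$.*
3. *Define the semialgebraic set $\Theta_*$ like $\Theta$, but impose the model equations and the equality of outputs only modulo $t^{\mu_*+1}$. The system is formally identifiable if and only if $\theta_0$ is not an accumulation point of $\Theta_*$.*

*Proof.* Statement 1 is Theorem 2 applied to (1).

For statement 2, use the unknowns $(x,\delta x,\delta\theta)$. Impose $F=0$, the exact versions of (3), $\delta\dot\theta=0$, $x(0)=x_0$ and $\|\delta\theta(0)\|^2=1$. If the test is not conclusive at order $\mu_*$, this system has a $(\mu_*+1)$-approximate solution. Hence it has a formal solution, which violates (2) at all orders.

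For statement 3, take two copies of (1), with parameters $\theta_0$ and $\theta$. Impose $\dot\theta=0$ and equality of the outputs. Theorem 2 gives $\Theta\subseteq\Theta_*\subseteq\overline\Theta$, so $\Theta$ and $\Theta_*$ have the same accumulation points.

Each of these systems has at most $2n+p$ unknowns and size elementary in $s$. ∎

### 3.3 Arbitrary identifiability tests

The parameter of system (5) is easy to recover at any positive time, so Theorem 1 leaves room for a cheaper test of another kind. The next theorem excludes this in general.

The class TOWER consists of the problems decidable in time $\operatorname{tow}(e(s))$ for some elementary function $e$. Completeness refers to many-one reductions computable in elementary time. No TOWER-complete problem is decidable in elementary time [11].

**Theorem 3. (Complexity of identifiability)** *Given system (1) with rational $x_0$ and $\theta_0$, each of the following problems is TOWER-complete:*

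1. *deciding whether a formal solution with parameter $\theta_0$ exists;*
2. *deciding whether the test is conclusive at some order;*
3. *deciding whether the system is formally identifiable.*

*Hardness holds for semi-explicit systems with $x_0=0$. For problems 2 and 3, the hard instances are fully measured, have one parameter, and have exactly one smooth solution on $[0,1/3]$ for every $\theta$. On these instances, formal identifiability coincides with identifiability from that solution.*

*Proof.* See the Appendix. ∎

## 4 Examples

### 4.1 A chain of resonances

In system (5), $r=t^2/2+\cdots$ and $g=2t^2+\cdots$. Equation (5b) gives $\kappa_2=\gamma t$, where the constant $\gamma$ does not appear in the initial state. The first equation of (5d) becomes

$$t\dot u_1-2u_1=g-\gamma r.$$

The left side has no $t^2$ term, so $\gamma=4$. The next equation has no $t^4$ term on its left side, which forces $\kappa_3=16t$. Continuing gives the following orders.

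| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Number of states | 10 | 15 | 20 | 25 | 30 |
| First order at which (2) holds along a solution | 2 | 4 | 16 | 65536 | $2^{65536}$ |

For comparison, the bound (4) for quadratic ODEs with 30 states is below $2^{489}$.

### 4.2 Density cannot be replaced by equality

Consider the following system, of the type studied in [8]:

$$\dot\tau=1,\quad\dot\lambda=0,\quad\dot r=r,\quad\tau\dot u-\lambda u=r,\qquad \tau(0)=0,\quad r(0)=1.$$

Its coefficients satisfy $(j-\lambda)[t^j]u=1/j!$. A $\beta$-approximate solution exists exactly when $\lambda(0)\notin\{0,\dots,\beta-1\}$. A formal solution exists exactly when $\lambda(0)$ is not a nonnegative integer. Thus $X_\beta\ne X_\infty$ for every $\beta$.

## 5 Conclusion

For polynomial DAEs at arbitrary rational initial states, the rank test of [1] admits a stopping rule, and every such rule has tower growth in the worst case. Replacing the test cannot give an elementary decision procedure, because identifiability itself is TOWER-hard. Efficient guarantees must therefore restrict the models or the initial states.

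Two questions remain open. The optimal tower height lies between linear and quadratic in the dimension, and we have not determined it. Also, the hard instances of Theorem 3 have unique solutions on a fixed interval but not on arbitrarily short ones. We do not know whether hardness persists under local uniqueness.

## Appendix: Proofs

**Lemma 1.** *Let $N\ge1$ be an integer.*

1. *If $u,G\in\mathcal O$ and $t\dot u-Nu\equiv G\pmod{t^{N+1}}$, then $[t^N]G=0$.*
2. *Let $G$ be analytic on an open interval $J\supset[0,T]$, with $[t^N]G=0$, and let $0<T_0\le T$. The equations $t\dot u-Nu=G$ and $(1-t/T_0)w=u$ have exactly one smooth solution on $[0,T]$. It is analytic on $J$, it is entire if $G$ is, and $\operatorname{ord}u\ge\min\{N,\operatorname{ord}G\}$.*

*Proof.* We have $[t^j](t\dot u-Nu)=(j-N)[t^j]u$, which proves statement 1.

For statement 2, the series $u_0=\sum_{j\ne N}([t^j]G)\,t^j/(j-N)$ converges on the disk of convergence of $G$ and solves the first equation. It continues analytically to $J$, because that linear equation is regular for $t\ne0$. The smooth solutions on $[0,T]$ are $u_0+\gamma t^N$. A smooth $w$ exists exactly when $u(T_0)=0$. This fixes $\gamma$, and the singularity of $w$ at $T_0$ is then removable. ∎

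**PROOF OF THEOREM 1.** Put $N_i=\operatorname{tow}(i)$. Suppose $x\in\mathcal O^n$ has $x(0)=0$ and satisfies (5) modulo $t^{N+2}$. By (5a), to this precision,

$$\tau\equiv t,\qquad\omega\equiv t^2,\qquad r\equiv e^t-1-t,\qquad g\equiv e^{2t}-1-2t.$$

By (5b), $t\dot K_i\equiv2K_i\pmod{t^{N+2}}$. Hence $K_i\equiv\gamma_it^2\pmod{t^{N+2}}$ and $\kappa_i\equiv\gamma_it\pmod{t^{N+1}}$ for some constants $\gamma_i$. The latter also holds for $i=1$, with $\gamma_1=2$.

The series $u_i$, $r$ and $a$ vanish at $0$. We may therefore replace $\kappa_i$ by $\gamma_it$ in (5d) and (5e) without losing precision. Dividing by $t$ gives, modulo $t^{N+1}$,

$$t\dot u_i-\gamma_iu_i\equiv g-\gamma_{i+1}r\quad(i<k),\qquad t\dot a\equiv\gamma_ka,\qquad t\dot u_k-\gamma_ku_k\equiv a-r. \tag{6}$$

If $i<k$ and $\gamma_i=N_i$, Lemma 1 gives $(2^{N_i}-\gamma_{i+1})/N_i!=0$. By induction, $\gamma_i=N_i$ for all $i$. The last two congruences in (6) and Lemma 1 then give

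$$a\equiv t^N/N!\pmod{t^{N+1}}. \tag{7}$$

*Statements 1 and 2.* For a smooth solution on $[0,T]$, equations (5a) and (5b) give the above expressions exactly. Applying the preceding argument to its Taylor series gives $\kappa_i=N_it$. Then $t\dot a=Na$ and (7) give $a=t^N/N!$.

The remaining equations for $u_i$ are the exact versions of (6). Their right sides are entire, have order at least 2, and have zero coefficient at $t^{N_i}$. Lemma 1 with $T_0=1$ gives unique $u_i,w_i$, both entire and of order at least 2. The equations $v_i=\dot u_i$, $b=\dot a$ and $c=\theta a$ determine the other states. All these functions vanish at $0$ and satisfy (5), and only $c$ depends on $\theta$.

*Statement 3.* Let $\min\{\mu,\nu\}\ge N$. Since $y=x$, the second congruence in (3) gives $\delta x\equiv0\pmod{t^{N+1}}$. The linearization of (5f) then gives $a\,\delta\theta\equiv0\pmod{t^{N+1}}$, so $\delta\theta=0$ by (7). This applies to formal solutions and to all jets admissible at order $N+1$.

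Now fix a formal solution and let $\delta\theta=1$. If $\mu<N$, then $\delta x=0$ solves (3). If $\nu<N$, then $\delta c=a$, with all other components zero, solves (3). In both cases (2) fails. ∎

**PROOF OF PROPOSITION 1.** Modify (5) as follows. Remove the states $a,b,w_i$ and the constraints in (5c), and make $\kappa_1$ a state. Replace the constraints in (5b) by $0=2\omega\kappa_i-\kappa_1K_i$. Replace (5e) and (5f) by

$$0=\kappa_1(\kappa_1-2\tau),\qquad 0=\omega v_k-\kappa_ku_k-\tau r,\qquad 0=c-\theta(2\tau-\kappa_1).$$

There are $4k+4$ states and equations. In a smooth or formal solution, either $\kappa_1=2t$ or $\kappa_1=0$.

If $\kappa_1=2t$, the modified constraints reduce to (5b), so $\kappa_i=N_it$ as before. Then $t\dot u_k-Nu_k=r$, where $N=\operatorname{tow}(k)$. This contradicts Lemma 1.

Thus $\kappa_1=0$. This forces $\kappa_i=K_i=0$, $v_i=g/t$ for $i<k$, $v_k=r/t$, and $c=2\theta t$. These formulas define the unique solution, smooth or formal. Along it, (3) with $\mu=\nu=1$ implies $\delta\theta=0$. By Corollary 1, the test is conclusive at some order.

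Finally, take $\kappa_i=N_it$, $K_i=N_it^2$ and $c=0$. Take $u_1,\dots,u_{k-1}$ as in Theorem 1, put

$$u_k=\sum_{2\le j<N}\frac{t^j}{j!\,(j-N)},$$

and let $v_i=\dot u_i$. All equations hold modulo $t^{N+1}$, so this gives an admissible jet at every order $\mu\le N$. Here $F_\theta=0$, so (2) fails. Also $\dot\kappa_1(0)=2$, whereas the true solution has $\dot\kappa_1(0)=0$. ∎

The proof of Theorem 2 needs to control where a linearized equation can be obstructed. The next lemma is a lattice version of the reduction of a linear system to simple form [12].

**Lemma 2.** *Let $B,D\in\mathcal O^{\rho\times\rho}$ with $\operatorname{ord}\det B\le q$, and put*

$$L_\lambda\delta=B(t\dot\delta+\lambda\delta)+D\delta.$$

*Call $\lambda\in\mathbb R$ a resonance if, for some $f\in\mathbb R^\rho$, the congruence $L_\lambda\delta\equiv t^qf\pmod{t^{q+1}}$ has no solution $\delta\in\mathcal O^\rho$. The resonances form a finite set, contained in at most $\rho$ intervals of length $q$.*

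*Proof.* Consider pairs of rank-$\rho$ submodules $\Lambda,\Gamma\subseteq\mathcal O^\rho$ with $B\Lambda\subseteq\Gamma$ and $L_0\Lambda\subseteq\Gamma$. Start with $\Lambda=\Gamma=\mathcal O^\rho$, for which $\dim_{\mathbb R}(\Gamma/B\Lambda)\le q$. Because

$$L_\lambda(t^i\delta)=t^iL_{\lambda+i}\delta, \tag{8}$$

the operators $B$ and $L_0$ induce linear maps $\bar B,\bar L:\Lambda/t\Lambda\to\Gamma/t\Gamma$. Choose bases and put $\chi(\lambda)=\det(\bar L+\lambda\bar B)$.

Suppose $\chi\equiv0$. Then the pencil has a polynomial kernel vector $\sum_{i=0}^lv_i\lambda^i$ with $v_l\ne0$. Its coefficients satisfy

$$\bar Lv_0=0,\qquad\bar Lv_i=-\bar Bv_{i-1}\quad(1\le i\le l),\qquad\bar Bv_l=0.$$

Their span $W$ therefore satisfies $\bar LW\subseteq\bar BW$ and $\dim\bar BW<\dim W$. Replace $\Lambda$ and $\Gamma$ by the preimages of $W$ and $\bar BW$. Both required inclusions persist, and $\dim(\Gamma/B\Lambda)$ decreases by $\dim W-\dim\bar BW\ge1$.

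After at most $q$ replacements, $\chi\not\equiv0$. Each new $\Gamma$ contains $t$ times the previous one, so the final $\Gamma$ contains $t^q\mathcal O^\rho$.

Suppose $\chi(\lambda+i)\ne0$ for $i=0,\dots,q$. By (8), $L_\lambda$ maps $t^i\Lambda$ onto $t^i\Gamma/t^{i+1}\Gamma$ for each such $i$. Successive corrections solve $L_\lambda\delta\equiv t^qf$ modulo $t^{q+1}\Gamma\subseteq t^{q+1}\mathcal O^\rho$. Hence every resonance has the form $\lambda_0-i$, where $\chi(\lambda_0)=0$ and $i\in\{0,\dots,q\}$. Since $\deg\chi\le\rho$, the lemma follows. ∎

**PROOF OF THEOREM 2.** The induction on singular loci follows Greenberg [13], and lifting beyond the last resonance goes back to Hurwitz and to [8]. Step 5 supplies the quantitative bound and the density statement.

We use two standard effectivity results.

* For an ideal $I\subseteq\mathbb Q[\xi]$, its minimal primes $\mathfrak p_1,\dots,\mathfrak p_l$ have generators of total size elementary in the size of the generators of $I$. There is an elementary exponent $\gamma$ with $(\mathfrak p_1\cdots\mathfrak p_l)^\gamma\subseteq I$. Ideal quotients also have generators of elementary size [14–17].
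* Real quantifier elimination and cylindrical algebraic decomposition, with formulas defining the cells, take elementary time [18].

*Step 1: Reduction to prime ideals.* Introduce new unknowns for $\dot\xi$. This doubles $m$ and brings $\Sigma$ to the form

$$P(\xi)=0\quad(P\in I),\qquad A\dot\xi=b(\xi), \tag{9}$$

together with the initial conditions. Here $I$ is an ideal, $A$ is a nonzero constant matrix, and $b$ is linear. From now on only $I$ varies.

Call $\beta$ *sufficient for $I$* if every open set containing the initial value of a $\beta$-approximate solution of (9) also contains that of a formal solution. Any larger number is then sufficient too. We construct a sufficient number by induction on $\dim I$. For the unit ideal, $\beta=1$ works.

A $(\gamma l\beta)$-approximate solution $\xi$ for $I$ is $\beta$-approximate for some $\mathfrak p_i$. Otherwise, choose $P_i\in\mathfrak p_i$ with $\operatorname{ord}P_i(\xi)<\beta$ for each $i$. Then $(P_1\cdots P_l)^\gamma\in I$ has order below $\gamma l\beta$ along $\xi$, a contradiction. So if $\beta$ is sufficient for all $\mathfrak p_i$, then $\gamma l\beta$ is sufficient for $I$.

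*Step 2: Hidden constraints.* Let $I=\mathfrak p$ be prime of dimension $d$, and let $\mathbb K$ be the fraction field of $\mathbb Q[\xi]/\mathfrak p$. By the Jacobian criterion, we can choose $\psi=(\psi_1,\dots,\psi_{m-d})$ among its generators with gradients independent over $\mathbb K$. These polynomials generate $\mathfrak p$ after localization at $\mathfrak p$. Thus some generator $S_0$ of the quotient $(\psi):\mathfrak p$ lies outside $\mathfrak p$. Put

$$M=\begin{bmatrix}\partial\psi/\partial\xi\\A\end{bmatrix},\qquad e=\begin{bmatrix}0\\b\end{bmatrix},\qquad\rho=\operatorname{rank}_{\mathbb K}M.$$

Every $\beta$-approximate solution satisfies $M\dot\xi\equiv e\pmod{t^{\beta-1}}$.

Suppose $[M\ e]$ has a minor $S\notin\mathfrak p$ of order $\rho+1$. It must use the last column. Substituting $e\equiv M\dot\xi$ expresses $S(\xi)$, modulo $t^{\beta-1}$, as a combination of minors of $M$ of order $\rho+1$. These belong to $\mathfrak p$, so $S(\xi)\equiv0\pmod{t^{\beta-1}}$. The ideal $\mathfrak p+(S)$ has smaller dimension. If $q$ is sufficient for it, then $q+1$ is sufficient for $\mathfrak p$.

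*Step 3: A subsystem of full rank.* We may now assume that $[M\ e]$ has rank $\rho$ over $\mathbb K$. Choose $\rho$ independent rows of $M$, including all rows of $\partial\psi/\partial\xi$. Denote the corresponding rows of $[M\ e]$ by $[M_0\ e_0]$. Select $\rho$ columns of $M_0$ whose determinant $\Delta$ is not in $\mathfrak p$. Put

$$S=S_0\Delta,\qquad H(\xi)=M_0(\xi)\,t\dot\xi-t\,e_0(\xi).$$

We claim that every $\xi\in\mathcal O^m$ with

$$H(\xi)=0,\qquad\psi(\xi(0))=0,\qquad S(\xi)\ne0 \tag{10}$$

solves (9). The first two conditions give $\psi(\xi)=0$. Since $S_0\mathfrak p\subseteq(\psi)$ and $S_0(\xi)\ne0$, every element of $\mathfrak p$ vanishes on $\xi$. Hence $[M\ e](\xi)$ has rank at most $\rho$ over $\mathbb R((t))$. Since $\Delta(\xi)\ne0$, the chosen rows span its row space, and $A\dot\xi=b(\xi)$ follows.

By induction, let $q\ge1$ be sufficient for $\mathfrak p+(S)$. Fix an open set $U$ in which no formal solution for $\mathfrak p$ starts. Every $q$-approximate solution for $\mathfrak p$ starting in $U$ then satisfies

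$$\operatorname{ord}S(\xi)<q. \tag{11}$$

It remains to bound the precision of these approximate solutions independently of $U$.

*Step 4: Lifting.* Let $\xi$ satisfy (11), and add $t^\lambda\delta$ to its $\rho$ selected coordinates, where $\lambda$ is a positive integer. Since $H$ is polynomial in $t$, $\xi$ and $t\dot\xi$,

$$H(\xi+t^\lambda\delta)\equiv H(\xi)+t^\lambda L_\lambda\delta\pmod{t^{2\lambda}}. \tag{12}$$

Here $L_\lambda$ has the form in Lemma 2, with $B,D$ independent of $\lambda$ and $\det B=\Delta(\xi)$. Modulo $t^{q+1}$, these matrices depend only on the truncation $j=\xi\bmod t^{q+1}$. We may therefore speak of the resonances of $j$.

For an integer $\ell\ge q+1$, let $Y_\ell\subseteq\mathbb R^{m(q+1)}$ be the set of truncations of $(\ell+q)$-approximate solutions satisfying (11). We claim:

$$\text{every }j\in Y_\ell\text{ with }j(0)\in U\text{ has an integer resonance }\lambda\ge\ell. \tag{13}$$

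Suppose $j$ has none, and take a corresponding approximate solution $\xi$. Initially $\operatorname{ord}H(\xi)\ge\ell+q$. Assume $H(\xi)\equiv t^{\lambda+q}f\pmod{t^{\lambda+q+1}}$, where $\lambda\ge\ell$ and $f\in\mathbb R^\rho$. Choose $\delta$ with $L_\lambda\delta\equiv-t^qf\pmod{t^{q+1}}$. Since $2\lambda\ge\lambda+q+1$, the correction in (12) makes the order of $H$ at least $\lambda+q+1$. It leaves $j$ unchanged.

Repeating this for $\lambda=\ell,\ell+1,\dots$ gives a $t$-adic limit with truncation $j$. The limit satisfies (10) and the initial conditions. It is a formal solution starting in $U$, a contradiction. This proves (13).

*Step 5: Bounding the resonances.* Let $s$ bound the size of (9), the initial conditions, $H$ and $S$. The set

$$R_\ell=\{(j,\lambda):j\in Y_\ell,\ \lambda\text{ is a resonance of }j\}$$

is defined over $\mathbb Q$ by a first-order real formula of size elementary in $\ell+s$. It does not depend on $U$, and its fibers over $Y_\ell$ are finite by Lemma 2. A cylindrical decomposition partitions $Y_\ell$ into cells over which $R_\ell$ is a finite union of graphs of continuous semialgebraic functions $f_i$.

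Call $\lambda$ *persistent* if some $f_i$ equals $\lambda$ on a nonempty relatively open subset of its cell. The set of persistent values is countable, because different values of one $f_i$ use disjoint open sets. It is also defined by a formula of elementary size. It is therefore semialgebraic and finite. After quantifier elimination, its elements are roots of nonzero integer polynomials of elementary size. Cauchy's root bound shows that their absolute values are at most

$$E(\ell)=\exp_c(\ell+s)$$

for an absolute constant $c$.

Fix a cell $Z$, and put $Z_U=\{j\in Z:j(0)\in U\}$. This is a locally compact Hausdorff space. By (13), it is covered by the countably many relatively closed sets $\{f_i=\lambda\}$, with $\lambda\ge\ell$ an integer. By Baire's theorem, those with nonempty interior have dense union. They correspond to persistent values, so there are finitely many of them. Their union is thus closed, and equals $Z_U$. We have strengthened (13) to

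$$\text{every }j\in Y_\ell\text{ with }j(0)\in U\text{ has a resonance in }[\ell,E(\ell)]. \tag{14}$$

Set $\ell_0=q+1$ and $\ell_{i+1}=E(\ell_i)+q+1$. Suppose an $(\ell_\rho+q)$-approximate solution starts in $U$. By (11), its truncation lies in each of $Y_{\ell_0},\dots,Y_{\ell_\rho}$. By (14), it has $\rho+1$ resonances at mutual distances greater than $q$. This contradicts Lemma 2. Therefore $\ell_\rho+q$ is sufficient for $\mathfrak p$.

*Step 6: Height of the tower.* Let $\beta(d,s)$ bound the sufficient numbers so constructed, for ideals of dimension at most $d$ and data of size at most $s$. Steps 1–3 increase sizes by a bounded number of exponentials. Step 5 iterates an elementary function $\rho\le m$ times. Hence, for an absolute constant $c'$,

$$\beta(d,s)\le\exp_{c'm}\!\big(s+\beta(d-1,\exp_{c'}(s))\big),\qquad\beta(-1,s)=1.$$

Since $d\le m$, the resulting tower has height $O(m^2)$. ∎

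**PROOF OF THEOREM 3.** *Membership.* Corollary 1 reduces each problem to a first-order real sentence of size elementary in $\mu_*$. Since $n+p\le s$, quantifier elimination decides it within a tower of height polynomial in $s$.

*Reduction to arithmetic programs.* Fix a Turing machine running in time $\operatorname{tow}(e(s))$, with $e$ elementary. Let $\varphi(\alpha,\beta)$ be $1$ if it accepts the word coded by $\alpha$ within $\beta$ steps, and $0$ otherwise. This function is Kalmár elementary, that is, computable in elementary time.

By a theorem of Mazzanti and Marchenkov [19, 20], every Kalmár elementary function is a composition of constants and the functions $\alpha+\beta$, $\alpha\beta$, $\max\{\alpha-\beta,0\}$, $\lfloor\alpha/\beta\rfloor$ and $2^\alpha$ on the nonnegative integers, with $\lfloor\alpha/0\rfloor=0$. The function $\zeta(\beta)=\lfloor1/(\beta+1)\rfloor$ tests for zero, and

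$$\max\{\alpha-\beta,0\}=(\alpha-\beta)\Big(1-\zeta\Big(\Big\lfloor\frac{\alpha+1}{\beta+1}\Big\rfloor\Big)\Big),\qquad\Big\lfloor\frac\alpha\beta\Big\rfloor=(1-\zeta(\beta))\Big\lfloor\frac{\alpha}{\beta+\zeta(\beta)}\Big\rfloor.$$

For an input of length $s$ coded by $\alpha$, the answer $\varepsilon=\varphi(\alpha,\operatorname{tow}(e(s)))$ is therefore computed by a straight-line program of length $e(s)+O(1)$. Each step evaluates an integer polynomial, raises 2 to a nonnegative integer, or takes the integer quotient of a nonnegative integer by a positive one.

*Simulation by a DAE.* All states start at zero. Begin with

$$\dot\tau=1,\qquad(1-\tau)r=\tau,\qquad(1-2\tau)g=\tau.$$

Thus $[t^j]r=1$ and $[t^j]g=2^{j-1}$ for $j\ge1$. A program value $\alpha$ is stored in a state $\kappa=\alpha t$ and enters later equations as $\dot\kappa$. A polynomial step $Q$ is implemented by $\kappa=\tau Q(\dot\kappa_1,\dot\kappa_2,\dots)$.

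Given a stored integer $N\ge1$ and an earlier state $G$, consider the following two blocks, each with three new states:

$$\tau\dot\kappa=\kappa,\qquad\tau\dot u-Nu=G-\dot\kappa r,\qquad(1-3\tau)w=u, \tag{15}$$

$$\tau\dot a=Na,\qquad\tau\dot u-Nu=a-r,\qquad(1-3\tau)w=u. \tag{16}$$

By Lemma 1, block (15) forces $\kappa=([t^N]G)\,t$, and block (16) forces $a=t^N$. This holds in every smooth or formal solution.

To compute $2^\alpha$, use (15) with $N=\alpha+1$ and $G=g$. To compute $\lfloor\alpha/\beta\rfloor$, first obtain $a=t^\beta$ from (16). Add a state $G$ with $(1-a)G=ar$. Then

$$[t^{\alpha+1}]G=\#\{i\ge1:i\beta\le\alpha\}=\lfloor\alpha/\beta\rfloor,$$

and (15) extracts this value.

All functions used as right sides are analytic on $(-1/2,1/2)$ and vanish at $0$. By induction and Lemma 1 with $T_0=1/3$, the whole system has exactly one smooth solution on $[0,1/3]$. In it, and in every formal solution, the state storing the answer is $\kappa_*=\varepsilon t$.

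*Semi-explicit form.* For each state $\xi$ other than $\tau$, add states $X,V$ with $\dot X=V$ and $0=\tau\xi-X$. In the previous equations, replace $\dot\xi$ by $(V-\xi)/\tau$ and clear denominators. The resulting system is semi-explicit. The formulas $X=t\xi$ and $V=\xi+t\dot\xi$ give a bijection between old and new solutions, smooth or formal, and preserve the zero initial state.

*The three problems.* For problem 1, add a state $c$ with $0=\tau c-\kappa_*+\tau$. This forces $c=\varepsilon-1$, which is compatible with $c(0)=0$ exactly when $\varepsilon=1$.

For problems 2 and 3, add instead $0=c-\theta\kappa_*$, measure all states, and take $\theta_0=0$. If $\varepsilon=1$, then $c=\theta t$, so the system is identifiable for both smooth and formal solutions. Moreover, (2) holds at order 1 along every formal solution, so the test is conclusive at some order by Corollary 1.

If $\varepsilon=0$, the set of solutions does not depend on $\theta$, so the system is identifiable in neither sense. Along any solution, $\delta\theta=1$ and $\delta x=0$ solve (3) at every order, so the test is never conclusive.

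The systems are constructed in elementary time, which completes the reductions. ∎
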